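\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\Y}{\mathbb Y}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathbb P}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cdf}{\operatorname{cdf}}

\begin{document}
\begin{frontmatter}
\title{Lossless abstraction of stochastic systems at the size of the output grid:\\ A look-ahead compensator approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A grid abstraction of an $n$-dimensional stochastic system with precision $\epsilon$ has about $\epsilon^{-n}$ states, and without contraction its guarantee loses some probability $\delta$ in every time step. We show that both costs can be avoided for discrete-time systems on a bounded box with additive nondegenerate Gaussian noise, a bounded measurable drift, and $p$ state coordinates as output. Every such system has a sound and complete finite abstraction with $O(\epsilon^{-p})$ states. Each randomized, history-dependent controller of either model is matched by a controller of the other, so that the outputs can be coupled to stay within $\epsilon$ forever with probability one. The order $\epsilon^{-p}$ is optimal for every system in the class. For unit noise, drift bounded by $2$ and fixed $p$, the worst-case number of states is $2^{\Theta(n)}\epsilon^{-p}$. The actions of this abstraction are feedback rules and can be numerous. A finite input set can instead be kept as the action set, with $O(\epsilon^{-2p}\log(1/\epsilon))$ states. In contrast, for a saturated linear system with one output, every $(\epsilon,\delta)$-stochastic simulation relation needs $\Omega((\epsilon+\delta)^{-n})$ states.
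\end{abstract}
\end{frontmatter}

\section{Introduction}
Controllers for safety-critical systems are expected to come with a proof that they meet their specification. For stochastic models with continuous states, such a proof is commonly obtained by synthesizing a controller for a finite Markov decision process (MDP) and transferring it to the original model. The value of this procedure depends on the size of the MDP and on what is lost in the transfer.

For grid abstractions, the size grows with the $n$-th power of the resolution, and the classical error bounds grow with the horizon \citep{abate2010}. The $(\epsilon,\delta)$-stochastic simulation relations of \cite{haesaert2017} and \cite{haesaert2021} split the loss into an output deviation $\epsilon$ and a probability $\delta$ per step. \cite{huijgevoort2022} observed that the coupling of the disturbances acts as a control input for the error dynamics. Their coupling compensator uses this input, together with controlled-invariant sets, to trade $\epsilon$ against $\delta$, both for gridding and for model order reduction. This raises the question of how small and how accurate an abstraction can be when the abstraction and the coupling are designed together.

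Several other methods address one of the two costs. Approximate bisimulations give bounds that do not grow with the horizon, but assume incremental stability \citep{pola2008,zamani2014}. Under that assumption the state grid can also be avoided \citep{zamani2017}. Uncertain MDPs give sound bounds without stability, and their behavior under refinement of the state partition is studied by \cite{meng2022} and \cite{gracia2026}. \cite{engelaar2023} simplify linear stochastic models by filtering out state information. Outside formal synthesis, \cite{kontoyiannis2009} approximate Markov semigroups by finite-rank kernels, and \cite{rust1997} approximates the value of decision problems with finitely many actions on random grids, at a rate independent of the dimension. The last two results bound operators and values rather than the deviation between whole trajectories.

This work determines the minimal order of the number of states for systems on a bounded box with nondegenerate Gaussian noise. We require $\delta=0$, an infinite horizon, and transfer of all controllers in both directions (Section~\ref{sec:problem}). In Section~\ref{sec:comp}, we design a compensator that looks one step ahead and acts on conditional distributions. In Section~\ref{sec:size}, we use it to prove that the minimal number of states is $\Theta(\epsilon^{-p})$, with $p$ the \emph{output} dimension. Thus all remaining coordinates together cost a constant factor, however fine the precision. No stability or continuity of the drift is assumed. Two analytic case studies show that simulation relations cannot reach this size, and that the constant must in general grow exponentially with $n$ (Section~\ref{sec:cases}).

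\section{Preliminaries}
Euclidean spaces carry the maximum norm $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of absolute values. The standard normal density and distribution function are $\rho$ and $\cdf$. The map $\sat$ clips each coordinate to $[-1,1]$.

\noindent{\bfseries Model.}
Let $\X=[-1,1]^n$ and $\Y=[-1,1]^p$ with $1\le p\le n$, and let $\U$ be a Polish space. We consider
\begin{equation}\label{eq:model}
M:\begin{cases}x(t+1)=\sat\big(f(x(t),u(t))+B_ww(t)\big)\\ y(t)=h(x(t)),\end{cases}
\end{equation}
with $x(0)=x_0$ and i.i.d.\ $w(t)\sim\mathcal N(0,I_n)$. We assume throughout that
\begin{itemize}
\item $B_w\in\mathbb R^{n\times n}$ is invertible;
\item $f:\X\times\U\to\mathbb R^n$ is Borel, with $\|f\|\le R$;
\item $h:\X\to\Y$ is Borel, with $h(x)=(x_1,\dots,x_p)$ in the interior of $\X$.
\end{itemize}
The transition kernel is denoted by $P(\cdot|x,u)$.

Until the state reaches $\partial\X$, the saturation is inactive. Setting $h=(1,\dots,1)$ on $\partial\X$ makes that event visible in the output, which replaces the usual sink state. Hence \eqref{eq:model} covers unstable linear systems $x^+=Ax+Bu+B_ww$ with bounded inputs and invertible $B_w$, up to their exit from a box.

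A finite MDP $\hat M$ has finitely many states and actions, an initial state $\hat x_0$, and an output map $\hat h$ into $\Y$. A \emph{controller} for either model chooses the input as a measurable function of the states seen so far and of an independent random seed. A \emph{rule} is a stochastic kernel $\kappa(du|x)$ from states to inputs.

\noindent{\bfseries Specifications.}
A specification is a Borel set $\Phi$ of infinite output sequences. This includes all linear temporal logic formulae over Borel regions of $\Y$. We write $V(\Phi)$ and $\hat V(\Phi)$ for the supremum of the satisfaction probability over all controllers of $M$ and $\hat M$, respectively.

\section{Lossless abstraction: Problem statement and approach}\label{sec:problem}
{\bfseries Problem statement.}
We first recall the notion used by \cite{huijgevoort2022}.

\begin{defn}[Simulation relation]\label{def:sim}
We write $\hat M\preceq_\epsilon^\delta M$ if some measurable relation $\mathcal R$ contains $(\hat x_0,x_0)$ and has two properties. First, related states have outputs at distance at most $\epsilon$. Second, for each related pair and each action of $\hat M$, there are an input of $M$ and a coupling of the two transitions under which the next pair is in $\mathcal R$ with probability at least $1-\delta$.
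\end{defn}

Such a relation is a means of transferring controllers from $\hat M$ to $M$. We ask for the transfer itself, in both directions and without loss of probability.

\begin{defn}[$\epsilon$-equivalence]\label{def:eq}
The models $M$ and $\hat M$ are $\epsilon$-equivalent if, for every controller of either model, there are a controller of the other and a coupling of the two closed-loop output sequences such that
\[
\PP\big(\|y(t)-\hat y(t)\|\le\epsilon\text{ for all }t\ge0\big)=1 .
\]
\end{defn}

Suppose that $\Phi_i$ contains every sequence within uniform distance $\epsilon$ of a sequence in $\Phi_{i+1}$, for $i=0,1$. For a formula in negation normal form, this is arranged by shrinking the regions of the literals by $\epsilon$ and by $2\epsilon$. Definition~\ref{def:eq} then gives
\begin{equation}\label{eq:sandwich}
V(\Phi_2)\le\hat V(\Phi_1)\le V(\Phi_0).
\end{equation}
The right inequality expresses soundness. The left one expresses completeness: the abstraction achieves any probability that full state feedback achieves with margin $2\epsilon$.

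\begin{prob}
Determine the least number $N_\epsilon(M)$ of states of a finite MDP that is $\epsilon$-equivalent to $M$.
\end{prob}

\noindent{\bfseries A look-ahead compensator approach.}
We write the transition kernel as a mixture of fixed distributions, called \emph{components}. The past then influences the next state only through the index of the component.

\begin{lem}\label{lem:mix}
For the model \eqref{eq:model}, there are countably many probability measures $\psi_\alpha$ on $\X$, Borel functions $\phi_\alpha$, and positive constants $c_\alpha,L,b$ such that, for all $x,u$,
\begin{gather}
P(\cdot|x,u)=\textstyle\sum_\alpha\phi_\alpha(x,u)\,\psi_\alpha,\label{eq:mix}\\
c_\alpha/L\le\phi_\alpha(x,u)\le c_\alpha,\qquad S:=\textstyle\sum_\alpha\sqrt{c_\alpha}<\infty,\label{eq:weights}\\
P(h^{-1}(E)|x,u)\ge b\,2^{-p}\vol(E)\label{eq:floor}
\end{gather}
for all Borel $E\subseteq\Y$. The constants depend only on $n$, $R$ and $B_w$. If $B_w=I_n$, then $L,S,1/b\le C_R^{\,n}$, where $C_R$ depends only on $R$.
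\end{lem}

The proof is given in Appendix~\ref{app:mix}. The constructions below use only \eqref{eq:mix}--\eqref{eq:floor}, so they apply to every kernel with these properties. Since $\sum_\alpha\phi_\alpha=1$, we have
\begin{equation}\label{eq:sumc}
1\le\textstyle\sum_\alpha c_\alpha\le L,\qquad S\ge1,\qquad b\le1 .
\end{equation}

An obvious abstraction would store the component and the output cell. Its number of states per cell grows as the truncation of \eqref{eq:mix} is refined. We will instead store the output only coarsely when the component is rare. On its own, this produces rare but large output errors. The compensator turns them into frequent errors of one cell, and it absorbs the truncation error as well.

\section{Look-ahead compensator for finite abstractions}\label{sec:comp}
Fix $0<\epsilon\le1$. Partition $\Y$ into $J=\lceil4/\epsilon\rceil^p\le(5/\epsilon)^p$ equal cubes, called \emph{cells}. Number them along a snake path, so that consecutive cells share a face. Points in equal or consecutive cells are then within distance $\epsilon$. The cell of a state is the cell containing its output, and $\X_j$ is the set of states of $M$ with cell $j$. Put
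\begin{equation}\label{eq:eta}
\eta:=\frac{b}{12L^3J},\qquad \tau:=\frac{\eta}{3S}.
\end{equation}

Merge all indices with $c_\alpha<\tau^2$, if there are any, into one symbol $*$. Let $\phi_*$ and $c_*$ be the corresponding sums. The resulting index set $\A$ satisfies
\begin{equation}\label{eq:tail}
|\A|\le S/\tau+1,\qquad c_*\le\tau S=\eta/3 .
\end{equation}
From now on, $\phi(x,u)$ is a probability vector on $\A$. It still obeys the two-sided bound in \eqref{eq:weights}.

\noindent{\bfseries Finite-state abstraction $\boldsymbol{\hat M}$.}
We consider MDPs whose states, apart from $\hat x_0$, are split into groups indexed by $\A$. Group $\alpha$ carries a probability distribution $\hat\psi_\alpha$, and the transition kernel is
\begin{equation}\label{eq:absmix}
\hat P(\cdot|\hat x,a)=\textstyle\sum_{\beta\in\A}\hat\phi_\beta(\hat x,a)\,\hat\psi_\beta .
\end{equation}
Each vector $\hat\phi(\hat x,a)$ is required to be an average of the vectors $\phi(x,u)$ under some probability measure on $\X\times\U$.

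\noindent{\bfseries Similarity quantification of $\boldsymbol{\hat M}$.}
If the state has law $\psi_\alpha$, $\alpha\ne*$, and a rule $\kappa$ is applied, then the current cell and the next component have joint law
\begin{equation}\label{eq:array}
\mu(j,\beta)=\int_{\X_j}\!\int_\U\phi_\beta(x,u)\,\kappa(du|x)\,\psi_\alpha(dx).
\end{equation}
Let $\K_\alpha$ be the set of these arrays as $\kappa$ varies. Define $\hat\K_\alpha$ in the same way from $\hat\psi_\alpha$ and $\hat\phi$. We compare arrays in the norm
\begin{equation}\label{eq:norm}
\|\mu\|_c:=\max_{i,\beta}\ \frac1{c_\beta}\Big|\sum_{j\le i}\mu(j,\beta)\Big| .
\end{equation}
In this norm, moving a small mass is cheap, however far it is moved.

\begin{defn}[Matched abstraction]\label{def:match}
An MDP of the form \eqref{eq:absmix} is matched to $M$ if the following hold.
\begin{enumerate}
\item $\hat h(\hat x_0)=h(x_0)$. Each law of the first component attainable in one model is within $\|\cdot\|_1$-distance $\eta$ of one attainable in the other.
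\item There are numbers $d_\alpha$ with $d_*=1$ and $\sum_{\alpha\in\A}c_\alpha d_\alpha\le\eta$ such that, for $\alpha\ne*$, each array in $\K_\alpha$ is within $\|\cdot\|_c$-distance $d_\alpha$ of an array in $\hat\K_\alpha$, and conversely.
\end{enumerate}
\end{defn}

\begin{thm}\label{th:comp}
A finite MDP that is matched to the model \eqref{eq:model} is $\epsilon$-equivalent to it.
\end{thm}

The full proof is in Appendix~\ref{app:comp}. Call the model with the given controller the \emph{leader}, and the other the \emph{follower}. The follower generates labels that have exactly the law of the leader's cell sequence, with each label within one of its own current cell. Conditionally on this sequence, the laws of the components in the two models differ by a vector $e(t)$. The label for time $t$ is chosen after the component at time $t+1$ is known. This freedom lets us give every label the \emph{same} conditional error $e(t+1)$, so conditioning on the label does not amplify it. The resulting error dynamics satisfy
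\begin{equation}\label{eq:errdyn}
\|e(t+1)\|_1\le(1-1/L)\,\|e(t)\|_1+L\eta ,
\end{equation}
whether or not $f$ is contractive. The ball $\|e\|_1\le L^2\eta$ is therefore controlled invariant. The follower's controller is causal, because its input at time $t$ uses only the labels up to time $t-1$.

\noindent{\bfseries Comparison to available methods.}
Controlling an error within an invariant set through the coupling is the idea of \cite{huijgevoort2022}. Their error is a difference of states, whereas ours is a difference of conditional laws, and \eqref{eq:errdyn} rests on Doeblin's classical contraction argument. Couplings that look ahead are known to improve on Markovian ones for the coalescence of diffusions \citep{banerjee2016,bourabee2026}. Comparing systems through a coupling of entire trajectories also underlies the $\alpha$-congruence of \cite{ornstein1991}, which allows a small fraction of exceptional times.

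\section{Abstractions of minimal order}\label{sec:size}
For $\alpha\ne*$, put $\theta_\alpha:=\tau/\sqrt{c_\alpha}\le1$ and $d_\alpha:=\theta_\alpha+\eta/(3L)$. By \eqref{eq:sumc} and \eqref{eq:tail},
\begin{equation}\label{eq:budget}
\textstyle\sum_{\alpha\in\A}c_\alpha d_\alpha\le c_*+\tau S+\eta/3\le\eta .
\end{equation}
It therefore suffices to represent component $\alpha$ with accuracy $\theta_\alpha$ in the norm \eqref{eq:norm}. Spending resolution according to the size of each term of an expansion is also the principle of sparse grids \citep{bungartz2004}.

\noindent{\bfseries Abstraction with feedback actions.}
For each $\alpha\ne*$, scan the cells in order and group them into consecutive \emph{blocks}. Close a block as soon as its $\psi_\alpha$-mass exceeds $\theta_\alpha$, or at cell $J$, and discard a final block of zero mass. We identify a block $B$ with the set $\bigcup_{j\in B}\X_j$.

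The states of group $\alpha$ are the pairs $(\alpha,B)$. Such a state has weight $\hat\psi_\alpha(\alpha,B)=\psi_\alpha(B)$, and its output is a point in the \emph{last} cell of $B$. Consider the set of vectors
\begin{equation}\label{eq:actions}
\frac1{\psi_\alpha(B)}\int_B\int_\U\phi(x,u)\,\kappa(du|x)\,\psi_\alpha(dx),
\end{equation}
where $\kappa$ ranges over all rules. This is a bounded subset of $\mathbb R^\A$. Choose in it a finite $\eta/(3L)$-net for the norm $\max_\beta|v_\beta|/c_\beta$. The elements of the net are the actions at $(\alpha,B)$, and each serves as its own vector $\hat\phi$.

The initial state has output $h(x_0)$, and its actions are chosen in the same way from the vectors $\int\phi(x_0,u)\kappa(du|x_0)$. Group $*$ consists of one state with an arbitrary output and one action $\phi(x,u)$, for an arbitrary pair $(x,u)$.

\begin{thm}\label{th:main}
For every model \eqref{eq:model} and every $0<\epsilon\le1$,
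\[
\epsilon^{-p}\le N_\epsilon(M)\le K\epsilon^{-p},\qquad K:=74\cdot5^p\,S^2L^3/b .
\]
The constant $K$ depends only on $n,p,R$ and $B_w$. If $B_w=I_n$, then $K\le C^{\,n}$ with $C$ depending only on $R$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Component $\alpha$ contributes at most $2\sqrt{c_\alpha}/\tau$ states, and the summability in \eqref{eq:weights} leaves no logarithmic factor.

\noindent{\bfseries Abstraction with the original inputs.}
Theorem~\ref{th:main} counts states. The nets used for the actions can be exponentially large in $|\A|$. If $\U$ is finite, the nets can be avoided at the price of doubling the exponent. In the spirit of \cite{rust1997}, we then take as states a random sample from each component.

\begin{thm}\label{th:sample}
Consider a model \eqref{eq:model} with finite $\U$. For every $0<\epsilon\le1$, there is an $\epsilon$-equivalent MDP with action set $\U$ and at most
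\[
K'\,|\U|\,\epsilon^{-2p}\log(2/\epsilon)
\]
states, where $K'$ depends only on $n,p,R$ and $B_w$.
\end{thm}

The proof is in Appendix~\ref{app:sample}. The whole transition table of this MDP has a number of entries polynomial in $1/\epsilon$, with an exponent independent of $n$.

\section{Case studies}\label{sec:cases}
We consider two systems without inputs, with $B_w=I_n$ and $h(x)=(x_1,\dots,x_p)$ on all of $\X$. The proofs are in Appendices~\ref{app:ring} and~\ref{app:code}.

\noindent{\bfseries A saturated linear ring.}
Let $p=1$ and $a>0$. With indices taken modulo $n$, consider
\begin{equation}\label{eq:ring}
x_i(t+1)=\sat\big(a\,x_{i+1}(t)+w_i(t)\big),\qquad y=x_1 .
\end{equation}
By Theorem~\ref{th:main}, this system has a lossless abstraction with $O(1/\epsilon)$ states. Within Definition~\ref{def:sim}, no choice of abstraction, relation or coupling gives a comparable result.

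\begin{prop}\label{prop:ring}
There is $c=c(a,n)>0$ such that, for the system \eqref{eq:ring}, every $N$-state MDP with $\hat M\preceq_\epsilon^\delta M$ satisfies
\[
N\ge c\,(\epsilon+\delta)^{-n}.
\]
If $a>1$ and $\epsilon<1/2$, then moreover $\delta\ge c\,N^{-1/n}$. In particular, $\delta=0$ is then impossible.
\end{prop}

For this system, both the exponent $n$ and the need for a positive $\delta$ thus come from the step-by-step form of the simulation relation.

\noindent{\bfseries An error-correcting memory.}
The second system stores a random message in its hidden coordinates, protects it with a code, and transmits it repeatedly through the output. An abstraction has to remember the message as well as the current output.

\begin{prop}\label{prop:code}
For every $p$ and all sufficiently large $n$, there is a model \eqref{eq:model} with $B_w=I_n$ and $R=2$ such that
\[
N_\epsilon(M)\ge2^{n/21}\epsilon^{-p}\qquad\text{for all }0<\epsilon\le1/2 .
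\]
\end{prop}

Together with Theorem~\ref{th:main}, this settles the worst case over all models with $B_w=I_n$ and $R=2$. For fixed $p$ and large $n$, uniformly in $\epsilon\le1/2$,
\[
\log\max_M N_\epsilon(M)=p\log(1/\epsilon)+\Theta(n).
\]

\section{Conclusion and discussion}
For systems on a bounded box with nondegenerate Gaussian noise, a sound and complete abstraction with $\delta=0$ needs only a constant factor more states than an $\epsilon$-net of the output space. With independent unit noise, each output coordinate costs $\log(1/\epsilon)$ bits of abstract state, and each hidden coordinate costs a bounded number of bits.

These results concern existence and size, and we have not developed a numerical method from them. The constant $K$ grows quickly when the noise is small relative to the box, and the transferred controllers use randomization and unbounded memory. We have not treated degenerate noise or unbounded state spaces. We also do not know the best exponent when the action set must equal a finite $\U$; it lies between $p$ and $2p$.

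\appendix
\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
{\bfseries Density.}
Split $\X$ into its $3^n$ relatively open faces, including the interior and the vertices. Let $\lambda$ be the sum of their Lebesgue measures, with unit mass at each vertex. The law of $\sat(m+B_ww)$ has a $\lambda$-density $g(m,x)$. On a given face, it is the integral of the Gaussian density over the half-lines of the saturated coordinates. It is positive and smooth in $m$, and it extends continuously to the closure of the face together with all its $m$-derivatives. Hence $g\ge c>0$ for $\|m\|\le R$, and each $m$-derivative is bounded for bounded $m$, uniformly in $x$. The lower bound on the interior gives \eqref{eq:floor} with $b=2^nc$.

\noindent{\bfseries Signed expansion.}
Multiply $g$ by a smooth cutoff in $m$ that equals one on $[-R,R]^n$, and expand the product in a real Fourier series on a larger cube. For $\|m\|\le R$, this gives
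\[
g(m,x)=\textstyle\sum_{k\ge1}a_k(m)g_k(x),\qquad|a_k|\le1 .
\]
The numbers $G_k=\sup_x|g_k(x)|$ decay faster than any power of the frequency, so $\sum_k\sqrt{G_k}<\infty$.

\noindent{\bfseries Positive expansion.}
Choose $k_0$ with $s:=\sum_{k>k_0}G_k\le c/6$. For $v\in\mathbb R^{k_0}$, define the function $H(v)=\sum_{k\le k_0}v_kg_k-2s$ on $\X$, and put $a(m)=(a_k(m))_{k\le k_0}$. Then
\begin{multline}\label{eq:pos}
g(m,\cdot)=H(a(m))\\+\sum_{k>k_0}\sum_\pm\big(1\pm\tfrac12a_k(m)\big)(G_k\pm g_k),
\end{multline}
and $H(a(m))\ge c-3s\ge c/2$.

Take a cubic grid in $\mathbb R^{k_0}$, and let $\mathcal V$ be the finite set of vertices of the grid cubes that contain some $a(m)$. For a fine enough grid, $H(v)\ge c/4$ for all $v\in\mathcal V$. Since $H$ is affine, multilinear interpolation gives continuous convex weights $\omega_v(m)$ with $H(a(m))=\sum_v\omega_v(m)H(v)$. Choose $0<\xi<1/|\mathcal V|$ so small that
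\[
H_v:=H(v)-\xi\textstyle\sum_{v'\in\mathcal V}H(v')\ge0\quad\text{for all }v\in\mathcal V .
\]
With $\xi'=\xi/(1-\xi|\mathcal V|)$, we obtain $H(a(m))=\sum_v(\omega_v(m)+\xi')H_v$.

Thus \eqref{eq:pos} is a combination of fixed nonnegative functions, with coefficients in $[\xi',1+\xi']$ or in $[\frac12,\frac32]$. Drop the functions of zero integral, normalize the others to probability densities, and substitute $m=f(x,u)$. Let $c_\alpha$ be the integral of the function times the upper end of its coefficient interval. This proves \eqref{eq:mix} and the two-sided bound in \eqref{eq:weights}, with $L=\max(3,1+1/\xi')$. The terms with $k>k_0$ have $c_\alpha\le3G_k\lambda(\X)$, so $S<\infty$.

\noindent{\bfseries Independent noise.}
If $B_w=I_n$, the law of $\sat(m+w)$ is a product of $n$ scalar laws. Multiplying their expansions gives $L=L_1^n$ and $S=S_1^n$, where $L_1,S_1$ are the constants for $n=1$. We may take $b=(2\rho(R+1))^n$.\qed

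\section{Proof of Theorem~\ref{th:comp}}\label{app:comp}
{\bfseries Observing the components.}
Generate each transition of $M$ by first drawing an index according to \eqref{eq:mix} and then drawing $x(t+1)$ from that component. Let $\alpha(t+1)\in\A$ be the index after merging. A controller does not see this index, but it can draw one from its conditional law given $(x(t),u(t),x(t+1))$, which produces the same joint law. We may therefore let controllers use $\alpha(t)$ at time $t$. In $\hat M$, the index is the group of the state. In both models, the conditional probability of $\alpha(t+1)=\beta$, given everything up to the input at time $t$, lies in $[c_\beta/L,c_\beta]$.

\noindent{\bfseries Mass of the cells.}
In both models, from any state and under any input, each cell is reached with probability at least $b/(2J)$. For $M$ this follows from \eqref{eq:floor}.

For $\hat M$, sum the inequalities of Definition~\ref{def:match}(2) over $\beta$ and use \eqref{eq:sumc}. This shows that, for $\alpha\ne*$, the measures $\psi_\alpha$ and $\hat\psi_\alpha$ give each cell masses that differ by at most $2Ld_\alpha$. Since $\hat\phi$ is an average of vectors $\phi(x,u)$, \eqref{eq:floor} gives $\sum_{\alpha\ne*}\hat\phi_\alpha\psi_\alpha(\X_j)\ge b/J-c_*$. So cell $j$ has probability at least
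\[
\frac bJ-c_*-2L\sum_{\alpha\ne*}c_\alpha d_\alpha\ge\frac bJ-2L\eta\ge\frac b{2J}.
\]

\noindent{\bfseries Induction hypothesis.}
Let either model be the leader, and fix its controller. We construct the follower's inputs together with labels $k(1),k(2),\dots$ in $\{1,\dots,J\}$. The label $k(t)$ is drawn using only the earlier labels, the follower's cell at time $t$, and its index $\alpha(t+1)$. We maintain the following for $t\ge1$.
\begin{enumerate}
\item[(i)] The sequence $(k(1),\dots,k(t-1))$ has the law of the leader's cells at times $1,\dots,t-1$.
\item[(ii)] Fix a sequence $\mathbf j$ of $t-1$ cells, and let $\pi$ be the law of the leader's $\alpha(t)$ given that its cells were $\mathbf j$. Then the law of the follower's $\alpha(t)$, given that its labels were $\mathbf j$, is $\pi+e$ with $\|e\|_1\le L^2\eta$.
\end{enumerate}
All sequences $\mathbf j$ have positive probability. There are countably many of them, so the choices below raise no measurability issue. For $t=1$, Definition~\ref{def:match}(1) provides a randomized initial input for the follower such that (ii) holds. Now assume (i) and (ii) at time $t$, and condition on $\mathbf j$.

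\noindent{\bfseries Choice of the input.}
Let $\mu_\alpha$ be the law of the leader's cell at time $t$ and its index at time $t+1$, given also $\alpha(t)=\alpha$. Put $\mu=\sum_\alpha\pi(\alpha)\mu_\alpha$ and $r=2L^2\eta$. The two lower bounds above give
\begin{equation}\label{eq:cap}
\mu(j,\beta)\ge\frac b{2J}\cdot\frac{c_\beta}L=3r\,c_\beta .
\end{equation}

Let $\alpha\ne*$. Given $\mathbf j$ and $\alpha(t)=\alpha$, the leader's state has the law of component $\alpha$. The conditional law of its input, given in addition the state, is a rule. Hence $\mu_\alpha$ belongs to $\K_\alpha$ or to $\hat\K_\alpha$, according to which model leads.

The follower's state, given the labels $\mathbf j$ and $\alpha(t)=\alpha$, also has the law of its component $\alpha$. Indeed, these labels depend on the state at time $t$ only through $\alpha(t)$. By Definition~\ref{def:match}(2), the follower can therefore apply a rule whose array $\tilde\mu_\alpha$ satisfies $\|\tilde\mu_\alpha-\mu_\alpha\|_c\le d_\alpha$. If $\alpha(t)=*$, it applies any rule, and $\tilde\mu_*$ denotes the resulting conditional law.

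All these arrays are nonnegative, and their $\beta$-marginals lie in $[c_\beta/L,c_\beta]$. Thus $\|\tilde\mu_\alpha\|_c\le1$ and $\|\tilde\mu_*-\mu_*\|_c\le1=d_*$. The follower's cell and next index have law $\tilde\mu=\sum_\alpha(\pi+e)(\alpha)\tilde\mu_\alpha$, and
\begin{equation}\label{eq:diff}
\tilde\mu-\mu=\sum_\alpha\pi(\alpha)(\tilde\mu_\alpha-\mu_\alpha)+\sum_\alpha e(\alpha)\tilde\mu_\alpha .
\end{equation}
Since $\pi(\alpha)\le c_\alpha$, it follows that
\begin{equation}\label{eq:close}
\|\tilde\mu-\mu\|_c\le\eta+\|e\|_1\le r .
\end{equation}

\noindent{\bfseries Invariance.}
Let $e^+(\beta)=\sum_j(\tilde\mu-\mu)(j,\beta)$. Its entries sum to zero, and $|e^+(\beta)|\le rc_\beta$ by \eqref{eq:close}. The first sum in \eqref{eq:diff} contributes at most $\eta\sum_\beta c_\beta\le L\eta$ to $\|e^+\|_1$. In the second sum, $\sum_\alpha e(\alpha)=0$, so we may subtract $c_\beta/L$ from the $\beta$-marginal of every $\tilde\mu_\alpha$. What remains is nonnegative, with total mass at most $1-1/L$. Therefore
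\[
\|e^+\|_1\le L\eta+(1-1/L)\|e\|_1\le L^2\eta .
\]

\noindent{\bfseries Choice of the label.}
Let $q(j)=\sum_\beta\mu(j,\beta)$, and define the target array
\[
\nu(j,\beta):=\mu(j,\beta)+q(j)\,e^+(\beta).
\]
Its $j$-marginal is $q$, and its $\beta$-marginal is that of $\tilde\mu$. By \eqref{eq:cap} and \eqref{eq:close},
\begin{equation}\label{eq:target}
\nu(j,\beta)\ge2rc_\beta,\qquad\|\nu-\tilde\mu\|_c\le2r .
\end{equation}
For fixed $\beta$ and any integer $i$, put $F(i)=\sum_{j\le i}\tilde\mu(j,\beta)$ and $G(i)=\sum_{j\le i}\nu(j,\beta)$. Then $F(J)=G(J)$, and \eqref{eq:target} gives
\[
G(i-1)\le F(i)\le G(i+1),\qquad0\le i\le J .
\]
Suppose the follower's cell at time $t$ is $j$ and $\alpha(t+1)=\beta$. It draws $v$ uniformly from $(F(j-1),F(j)]$ and sets $k(t)=k$, where $G(k-1)<v\le G(k)$. Since $G(j-2)<v\le G(j+1)$, we have $|k-j|\le1$.

By construction, $(k(t),\alpha(t+1))$ has conditional law $\nu$. Hence $k(t)$ has conditional law $q$, which proves (i) at time $t+1$. Given also $k(t)=k$, the law of $\alpha(t+1)$ is $\mu(k,\cdot)/q(k)+e^+$. The first term is the leader's conditional law, which proves (ii).

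\noindent{\bfseries Coupling.}
The follower's input at time $t$ uses its current state, $\alpha(t)$ and $k(1),\dots,k(t-1)$, so it defines a controller. By (i), the infinite label sequence has the law of the leader's cell sequence. Draw one such sequence, and then draw each closed-loop process from its conditional law given that sequence. Almost surely, the two outputs lie in equal or consecutive cells at all times $t\ge1$. They agree at time zero.\qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
{\bfseries Upper bound.}
We check Definition~\ref{def:match} for the MDP of Section~\ref{sec:size}. Each action is an average of vectors $\phi(x,u)$. The net at the initial state has $\|\cdot\|_1$-accuracy $\eta/3$ by \eqref{eq:sumc}, and each mixture of its elements is attainable in $M$. This gives the first condition.

Let $\mu\in\K_\alpha$, and let $\bar\mu$ be obtained by moving the mass of each block to its last cell. A partial sum of $\mu-\bar\mu$ involves only a proper initial segment of one block. This segment has $\psi_\alpha$-mass at most $\theta_\alpha$, and $\phi_\beta\le c_\beta$. Hence $\|\mu-\bar\mu\|_c\le\theta_\alpha$. The row of $\bar\mu$ at the last cell of $B$ equals $\psi_\alpha(B)$ times a vector \eqref{eq:actions}. Replacing each of these vectors by a nearest action gives an element of $\hat\K_\alpha$ within $\eta/(3L)$ of $\bar\mu$.

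Conversely, an abstract rule selects a mixture of actions at each $(\alpha,B)$. Use on $B$ the same mixture of the rules that define these actions. This gives $\mu\in\K_\alpha$ for which $\bar\mu$ is exactly the abstract array. With \eqref{eq:budget}, the second condition follows, and Theorem~\ref{th:comp} gives $\epsilon$-equivalence.

All blocks but the last have mass above $\theta_\alpha$. So group $\alpha$ has at most $1/\theta_\alpha+1\le2\sqrt{c_\alpha}/\tau$ states. The total is at most
\[
2+\frac{2S}\tau=2+\frac{72S^2L^3J}b\le K\epsilon^{-p}.
\]
The statements on $K$ follow from Lemma~\ref{lem:mix} and $p\le n$.

\noindent{\bfseries Lower bound.}
If an $N$-state MDP is $\epsilon$-equivalent to $M$, then $y(1)$ is almost surely within $\epsilon$ of one of $N$ points. By \eqref{eq:floor}, $N$ cubes of side $2\epsilon$ cover $\Y$ up to a null set. Hence $N(2\epsilon)^p\ge2^p$.\qed

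\section{Proof of Theorem~\ref{th:sample}}\label{app:sample}
Let $\Lambda=\log(2J|\A|)\ge1$ and $m_\alpha=\lceil64|\U|\Lambda/\theta_\alpha^2\rceil$. For $\alpha\ne*$, the states of group $\alpha$ are $m_\alpha$ independent samples from $\psi_\alpha$, counted with multiplicity and with uniform $\hat\psi_\alpha$. The initial state is $x_0$, and group $*$ is an arbitrary point of $\X$. A state located at $x$ has output $h(x)$, and $\hat\phi=\phi(x,u)$ under input $u$. The first condition of Definition~\ref{def:match} holds exactly.

Fix $\alpha\ne*$, with samples $x^1,\dots,x^m$. Let $j(x)$ be the cell of $x$, and define $z(x,u)\in[0,1]^{J|\A|}$ by
\[
z_{i,\beta}(x,u)=\mathbf 1\{j(x)\le i\}\,\phi_\beta(x,u)/c_\beta .
\]
Identify an array with its normalized partial sums, so that \eqref{eq:norm} becomes the maximum norm. The sets $\K_\alpha$ and $\hat\K_\alpha$ are bounded and convex. Their support functions at $v$ are the mean under $\psi_\alpha$ and the sample mean of
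\[
g_v(x)=\max_{u\in\U}\,\langle v,z(x,u)\rangle .
\]
Their Hausdorff distance is therefore
\[
D=\sup_{\|v\|_1\le1}\Big|\int g_v\,d\psi_\alpha-\frac1m\sum_lg_v(x^l)\Big| .
\]

We use the vector contraction inequality of \cite{maurer2016}. If $\chi$ is $1$-Lipschitz for the Euclidean norm, $F$ ranges over a class of vector-valued functions, and $\sigma_l,\sigma_{lu}$ are independent random signs, then
\[
\mathbb E\sup_F\sum_l\sigma_l\chi(F(x^l))\le\sqrt2\,\mathbb E\sup_F\sum_{l,u}\sigma_{lu}F_u(x^l).
\]
Both one-sided suprema in $D$ are nonnegative, since $g_0=0$, so $D$ is at most their sum. Symmetrize each, and apply the inequality with $\chi=\max$. This gives
\begin{align*}
\mathbb ED&\le\frac{4\sqrt2}m\,\mathbb E\Big\|\sum_{l,u}\sigma_{lu}z(x^l,u)\Big\|\\
&\le\frac{4\sqrt2}m\sqrt{2m|\U|\Lambda}\le\theta_\alpha .
\end{align*}
The second step is the standard bound for the maximum of $2J|\A|$ sub-Gaussian variables with variance proxy $m|\U|$.

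For each $\alpha$, fix a sample with $D\le\theta_\alpha<d_\alpha$. By \eqref{eq:budget}, the resulting MDP is matched, and Theorem~\ref{th:comp} applies. Its number of states is at most $2+65|\U|\Lambda L/\tau^2$. By \eqref{eq:eta} and \eqref{eq:tail}, $1/\tau=O(\epsilon^{-p})$ and $\Lambda=O(\log(2/\epsilon))$.\qed

\section{Proof of Proposition~\ref{prop:ring}}\label{app:ring}
For an abstract state $s$, let $\mathcal R_s$ be the set of related states of $M$. Let $D_i$ be the supremum of $|x_i-x_i'|$ over all $s$ and all $x,x'\in\mathcal R_s$. Then $D_1\le2\epsilon$.

Take $x,x'\in\mathcal R_s$, fix an action at $s$, and glue the two couplings of Definition~\ref{def:sim} along the abstract successor. The successors of $x$ and $x'$ then differ by at most $D_i$ in coordinate $i$, with probability at least $1-2\delta$. If $D_i<1$, comparing the events $x_i^+\le0$ and $(x')_i^+\le D_i$ gives
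\[
\cdf(-ax_{i+1})\le\cdf(D_i-ax'_{i+1})+2\delta .
\]
Both arguments lie in $[-a,a+1]$. With $C=2/\rho(a+1)$, we conclude that
\begin{equation}\label{eq:diam}
D_i<1\quad\Longrightarrow\quad aD_{i+1}\le D_i+C\delta .
\end{equation}

The state $x(1)$ has density at least $\rho(a+1)^n$ in the interior of $\X$, and it lies in $\bigcup_s\mathcal R_s$ with probability at least $1-\delta$. For small $\delta$, this union therefore has volume at least one. Hence $N\prod_iD_i\ge1$.

If $\epsilon+\delta$ is small, induction in \eqref{eq:diam} gives $D_i=O(\epsilon+\delta)$ for all $i$, which proves the first claim. If $a>1$, $\epsilon<1/2$ and $C\delta<a-1$, induction gives $D_i<1$ for all $i$. Then \eqref{eq:diam} holds around the whole ring, so $\max_iD_i\le C\delta/(a-1)$. This proves the second claim for small $\delta$. Since $N\ge1$, the remaining cases follow by decreasing $c$.\qed

\section{Proof of Proposition~\ref{prop:code}}\label{app:code}
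{\bfseries The system.}
Let $m=n-p$ and $k=\lfloor m/20\rfloor$, and write $x=(y,z)$ with $z\in[-1,1]^m$. By Hoeffding's inequality, a Hamming ball of radius $m/3$ contains at most a fraction $e^{-m/18}$ of $\{\pm1\}^m$. Moreover, $m2^ke^{-m/18}\to0$. For large $m$, the greedy Gilbert--Varshamov construction therefore gives codewords
\[
W(\zeta,i)\in\{\pm1\}^m,\qquad\zeta\in\{\pm1\}^k,\ \ 1\le i\le m,
\]
at pairwise distance greater than $m/3$. The index $i$ is read modulo $m$.

Set $x_0=0$ and $f(0)=0$. For $x\ne0$, let $\sigma$ be the sign vector of $z$, with zero counted as positive. If $\sigma$ is within distance $m/6$ of a codeword $W(\zeta,i)$, which is then unique, set
\[
f(x)=\big((2W_i(\zeta,1),0,\dots,0),\ 2W(\zeta,i+1)\big),
\]
where $W_i$ denotes the $i$-th entry. Otherwise set $f(x)=(0,2W(\zeta,1))$, with $\zeta$ the first $k$ entries of $\sigma$.

\noindent{\bfseries Transmission.}
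The sign vector of $z(1)$ is uniform. Let $Z$ be its first $k$ entries. With probability $1-o(1)$ as $m\to\infty$, this sign vector is not within distance $m/6$ of any codeword.

Call a noise entry \emph{large} if its absolute value is at least $3/2$, which has probability below $0.14<1/6$. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. Each noise vector driving $z(2),\dots,z(2m+2)$ has at most $m/6$ large entries, and so does the noise driving $y_1$ in each of the time windows $[3,m+2]$ and $[m+3,2m+2]$.

On these events, $z$ is always decoded correctly, and the drift of $y_1$ runs through $2W(Z,1)$ once in each window. Whenever its noise entry is not large, $y_1$ has the sign of the drift and absolute value above $1/2$. So $Z$ can be decoded from either window of any sequence within distance $1/2$ of $y$. Let $\gamma=o(1)$ bound the total probability of the exceptional events. It does not depend on $\epsilon$.

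\noindent{\bfseries Counting states.}
Let $\hat M$ be $\epsilon$-equivalent to $M$ with $N$ states. Fix one action per state, and couple the resulting Markov chain with $M$ as in Definition~\ref{def:eq}. Let $Z_1,Z_2$ be the messages decoded from $\hat y$ in the two windows, and put $T=m+2$. Then $\PP(Z_1=Z_2=Z)\ge1-\gamma$.

By the Markov property, $Z_1$ and $Z_2$ are independent given $\hat x(T)$. Let $g(s)$ be a most likely value of $Z_2$ given $\hat x(T)=s$. Then
\[
\PP\big(Z_2=g(\hat x(T))\big)\ge\PP(Z_1=Z_2),
\]
and so $\PP(Z=g(\hat x(T)))\ge1-2\gamma$.

The output $y(T)$ lies in the interior of $\Y$ with probability at least $(2\rho(3))^p$. Given $Z$, its density there is at most one. For each state $s$, the event that $Z=g(s)$, that $y(T)$ is interior, and that $\|y(T)-\hat h(s)\|\le\epsilon$ thus has probability at most $2^{-k}(2\epsilon)^p$. Summing over $s$ gives
\[
(2\rho(3))^p-2\gamma\le N\,2^{-k}(2\epsilon)^p .
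\]
For fixed $p$ and large $n$, this implies $N\ge2^{n/21}\epsilon^{-p}$.\qed

\end{document}
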